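\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm d}

\title{Generic identifiability of hidden phenotypic switching\\
from total cell counts in bulk cultures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates of phenotypic switching in cancer are usually measured by sorting cells on a
biomarker. We ask what can be learned when no biomarker is known and only the total size
of a large unsorted culture is recorded. We study a branching process with $K$ hidden
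phenotypes and constant rates of division, death and switching. It starts from $N$ cells
of unknown composition and is counted on a regular grid that is fine relative to the
switching rates. For every $K$ and every set of switching routes, and for parameters
outside a closed null set, we prove that the means and covariances of $3K$ successive
counts determine all rates and the initial composition. Uniqueness is up to relabeling,
among all models with no more phenotypes and no more routes. It allows unbiased, serially
uncorrelated counting errors of unknown distribution. In contrast, if each culture is
counted only once and all routes are present, means and variances generically leave
$(K-1)(K-2)/2$ dimensions undetermined. For this full model with $K\ge3$, exact counts at
sufficiently many times and $R$ replicates, the local minimax mean squared error at a
generic parameter has order $1/R$ for repeated counting and $\min\{1,N/R\}$ for single
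counting. We also give explicit spectral conditions under which passaging makes the means
and variances of single counts sufficient.
\end{abstract}

\section{Introduction}

Genetically identical cancer cells can occupy different states, move between them, and
respond differently to a drug in each \cite{Sharma,Gupta}. When a treated population
shrinks and later regrows, the regrowth may come from tolerant cells that were present at
the start, or from cells that became tolerant under treatment. To separate these
explanations, one needs the initial composition of the population and the rates at which
each phenotype divides, dies and switches.

Gunnarsson, Foo and Leder \cite{GFL} showed that the first two moments of cell numbers
determine these rates when the phenotypes can be isolated and counted separately. Both
steps need a biomarker. They list this requirement among the limitations of their
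framework, and they ask which parameters can be recovered from more limited data. They
also distinguish \emph{endpoint data}, where a culture is discarded after one measurement,
from \emph{sequential data}, where it is measured repeatedly, and they leave a theory for
the latter open.

Our goal is to answer their question for the data produced by an ordinary drug screen:
total cell counts from large unsorted cultures, all seeded from one parental population.
The mean growth curve is a sum of $K$ exponentials and supplies $2K-1$ numbers. The full
model has $K^2+2K-1$ parameters, so $K^2$ of them must come from fluctuations. In a large
culture the fluctuations are nearly Gaussian. The practical question is therefore whether
two moments of a single observable are enough.

We show that the answer depends on how the cultures are counted. For generic parameters,
two moments of sequential counts determine the whole model, among models with no more
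phenotypes and switching routes. Neither biomarkers nor sorting are needed, and the number
of replicates required for a given accuracy does not grow with the culture size $N$. For
endpoint data with three or more mutually switching phenotypes, two moments are not
enough. Near a generic parameter, every estimator then needs a number of replicates
proportional to $N$, even if it uses the exact likelihood.

Section~\ref{sec:review} reviews earlier work. Section~\ref{sec:model} describes the model
and the experiments. Section~\ref{sec:results} states the results, and
Section~\ref{sec:discussion} discusses their limitations. The proofs are in the
appendices.

\section{Review of prior identifiability results}\label{sec:review}

For sorted cultures with observed phenotypes, Proposition 1 of \cite{GFL} recovers the
switching and net growth rates from the initial slopes of the means, and the division
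rates from the initial slopes of the variances. Kumar et al.~\cite{Kumar} propose a
protocol for a two-state model based on means and Fano factors of the number of surviving
cells, with sorting used to prepare the initial states. Xu et al.~\cite{Xu} fit partially
observed models of hematopoiesis by matching moments, using barcoded clones and several
observed cell types.

The closest work is that of Wu et al. In \cite{Wu24}, they fit mixtures of birth-death
processes without switching to total counts, and they exploit the serial correlation in
live-cell imaging data. They raise both the inclusion of switching and the limits of
subpopulation identification as further questions. In \cite{Wu25}, they fit multitype
models of drug-induced resistance to total counts, and they support the method with
simulated and experimental data. To our knowledge, no identifiability theorem or sharp
error bound for an arbitrary number of switching phenotypes has been published for such
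bulk data. Dragomir, Allman and Rhodes \cite{DAR} prove generic identifiability with any
number of hidden types, for a pure-birth model observed through its genealogical tree.

Several of our tools have precedents. Komorowski et al.~\cite{Kom} compare time series with
independent snapshots through the Fisher information of Gaussian approximations. That a
mean curve determines a linear model only up to a change of basis is classical
\cite{HK,Kienker}. Lemma~\ref{lem:rigid}, which removes this freedom, is an elementary case
of the uniqueness of three-way tensor decompositions used for latent variable models
\cite{AMR}. The difficulty here is that the data do not supply the tensor, only two of its
contractions. Our lower bound uses the loss of information that occurs when low-order
cumulants agree, which Duval \cite{Duval} studied for compound Poisson processes. We
quantify it with the Bernoulli part decomposition \cite{DM}.

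\section{Models and methods}\label{sec:model}

\subsection{Multitype branching process model}

\subsubsection{Model definition and parameters}

We use the model of \cite{GFL}. There are $K$ types. Independently of other cells, a
type-$j$ cell splits into two type-$j$ cells at rate $b_j$, dies at rate $d_j$, and becomes
type $k\neq j$ at rate $\nu_{jk}$. Each founder cell independently has type $j$ with
probability $\alpha_j$. The unknown parameter is $\theta=(\alpha,b,d,\nu)$, where $\alpha$
is a row vector. A \emph{relabeling} of $\theta$ permutes its types.

Counts are taken at times $t_\ell=\ell\Delta$, $\ell=1,\dots,L$. Let $\Theta_K$ be the set
of parameters with nonnegative rates and
\begin{equation}\label{eq:grid}
\textstyle \Delta\sum_{k\ne j}\nu_{jk}<1,\qquad j=1,\dots,K.
\end{equation}
This condition prevents aliasing on the grid. For a set $\cE$ of ordered pairs $(j,k)$ with
$j\ne k$, called \emph{routes}, let $\Theta_K(\cE)\subset\Theta_K$ be the set where
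$\alpha,b,d$ are positive and $\nu_{jk}>0$ exactly when $(j,k)\in\cE$. We write
$\Theta_K^{\rm full}$ when all routes are present. Irreducibility is not assumed.

The set $\Theta_K(\cE)$ is open in an affine space of dimension $3K-1+|\cE|$. A statement
holds for \emph{generic} $\theta\in\Theta_K(\cE)$ if it holds outside the zero set of a
nonzero real analytic function on that space. The exceptions then lie in a closed set of
Lebesgue measure zero.

\subsubsection{Clone sizes and their moments}

Let $A$ have entries $a_{jk}=\nu_{jk}$ for $k\ne j$ and
$a_{jj}=b_j-d_j-\sum_{k\neq j}\nu_{jk}$. Let $\one$ be the column vector of ones, and let
$\odot$ denote the entrywise product. Define
\[
h(t)=e^{tA}\one,\qquad m(t)=\alpha h(t),\qquad B(f,g)=b\odot f\odot g .
\]
If $X(t)$ is the size of the clone of one founder, then $\E X(t)=m(t)$. For $s\le t$,
\begin{equation}\label{eq:G}
\E[X(s)X(t)]=m(t)+G(s,t),\qquad
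G(s,t)=2\int_0^s\alpha e^{uA}B\big(h(s-u),h(t-u)\big)\,du
\end{equation}
(Appendix~\ref{app:moments}).

We call $A$ \emph{regular} if its eigenvalues $\mu_1,\dots,\mu_K\in\mathbb C$ are distinct,
$\mu_i+\mu_j\ne\mu_l$ for all $i,j,l$, and $\one=v_1+\dots+v_K$ with $Av_l=\mu_lv_l$ and
every $v_l\ne0$. We call $\theta$ regular if, in addition, $w_l:=\alpha v_l\neq0$ for all
$l$. In that case all $K$ modes appear in $m(t)=\sum_lw_le^{\mu_lt}$.

\subsection{Experimental assumptions and notation for the data}

The number of founders of a culture has known mean $N$ and variance $\omega N$, and it is
independent of the clones. The seeding dispersion $\omega\ge0$ may be unknown. The value
$\omega=0$ means exactly $N$ founders. If $T(t)$ is the total number of living cells, the
recorded count is $Y_\ell=T(t_\ell)+\varepsilon_\ell$. The errors have finite variance.
Conditionally on the history of the culture, they have mean zero and are uncorrelated.
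Their distribution may depend on time and on population size. By \eqref{eq:G},
\begin{equation}\label{eq:data}
\E Y_\ell=Nm(t_\ell),\qquad
\Cov(Y_\ell,Y_n)=N\big[G(t_\ell,t_n)+m(t_n)+(\omega-1)m(t_\ell)m(t_n)\big],\quad \ell<n.
\end{equation}

\emph{Sequential data} consist of $(Y_1,\dots,Y_L)$ for each of $R$ independent cultures.
\emph{Endpoint data} consist of $R$ counts at each time $t_\ell$, all from different
independent cultures. Both designs produce $RL$ counts.

\subsection{Estimation for sequential data}\label{sec:estimator}

For $\omega=0$, let $\Psi(\theta)$ be the vector of the quantities in \eqref{eq:data},
divided by $N$. Let $\widehat\Psi$ be the corresponding vector of sample means and sample
covariances, divided by $N$. Given a compact parameter set $\mathcal C$, we take
\begin{equation}\label{eq:est}
\widehat\theta\in\operatorname*{argmin}_{\theta\in\mathcal C}\,
|\Psi(\theta)-\widehat\Psi|.
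\end{equation}
Variances are not used, so no model for the size of the counting error is required.

\section{Results}\label{sec:results}

\subsection{Structural identifiability analysis}

\subsubsection{Sequential data}

Our main result is that two moments of the total count generically determine the model.

\begin{theorem}\label{thm:seq}
Let $K\ge2$ and $L\ge3K$, and let $\cE$ be any set of routes. For generic
$\theta\in\Theta_K(\cE)$ the following holds. Let $\theta'\in\Theta_{K'}$ have $K'\le K$
types and at most $|\cE|$ positive switching rates. Suppose that $\theta$ and $\theta'$,
each with its own seeding dispersion and error distribution, give the same means and
covariances \eqref{eq:data}. Then $K'=K$, the seeding dispersions agree, and $\theta'$ is a
relabeling of $\theta$.
\end{theorem}

\begin{proof}Appendix~\ref{app:seq}.\end{proof}

The conclusion is global, and $\theta'$ need not be generic. When all routes are present,
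$\theta'$ ranges over every model with at most $K$ types that satisfies \eqref{eq:grid}.
For two phenotypes, six time points determine all seven parameters.

The theorem can be applied separately at each dose of a drug screen. If the parameters are
generic at each dose and the common vector $\alpha$ has distinct entries, these entries
match the labels across doses. Drug-induced changes in the switching rates are then
identified without assuming a form for the dose response.

\subsubsection{Endpoint data}

When each culture is counted once, covariances between times are unavailable. The next
theorem describes what is lost.

\begin{theorem}\label{thm:end}
Let $K\ge2$. For generic $\theta\in\Theta_K^{\rm full}$, the following hold in a
neighborhood of $\theta$.
\begin{enumerate}[(1)]
\item The parameters that give the same mean and variance of $X(t)$ as $\theta$ for all
$t\ge0$ form an analytic manifold of dimension $(K-1)(K-2)/2$. The vector of switching
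rates has nonzero derivative in every nonzero tangent direction of this manifold.
\item The parameters that give the same mean function form an analytic manifold of
dimension $K^2$. For any $\theta'$ on it and $\omega=0$, there are distributions of
independent centered errors for the two models, with fourth moments $O(N^2)$, under which
$\theta$ and $\theta'$ give identically distributed endpoint data.
\end{enumerate}
\end{theorem}

\begin{proof}Appendix~\ref{app:end}.\end{proof}

For $K\ge3$, part (1) means that a Gaussian likelihood for endpoint counts is constant
along a continuum of models with different switching rates. More time points or more
replicates do not change this. The number $(K-1)(K-2)/2$ counts the independent cycles of
the complete graph on $K$ vertices. In the limit of slow switching, the proof identifies
the undetermined directions with weighted circulations among the phenotypes.

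\subsubsection{Endpoint data with passaging}

The obstruction in Theorem~\ref{thm:end}(1) can be removed without repeated counting.
Suppose that a large stock is kept under the experimental conditions and is passaged into
new cultures at times $0,\Delta,\dots,(K-1)\Delta$. We model this by drawing exactly $N$
founders independently from
\[
\alpha^{(n)}=\alpha e^{n\Delta A}/m(n\Delta),\qquad n=0,\dots,K-1.
\]
These compositions are not observed.

\begin{proposition}\label{prop:pass}
Let $\theta\in\Theta_K$ be regular, with all $b_j>0$ and with the sums $\mu_i+\mu_j$,
$i\le j$, distinct. If $L\ge K(K+3)/2$, the means and variances of exact endpoint counts
from these $K$ passages determine $\theta$ up to relabeling in
$\bigcup_{K'\le K}\Theta_{K'}$.
\end{proposition}

\begin{proof}Appendix~\ref{app:end}.\end{proof}

\subsection{Estimation error and the number of replicates}

An estimator is free to use more than two moments. The following theorem compares the two
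designs under the exact distribution of the branching process. We write $\operatorname{dist}$
for Euclidean distance minimized over relabelings.

\begin{theorem}\label{thm:rate}
Suppose that each culture has exactly $N$ founders. The following bounds hold for all
$N\ge1$ and $R\ge3$, with positive constants that do not depend on $N$, $R$ or $\sigma$.
\begin{enumerate}[(1)]
\item Let $K\ge2$, $L\ge3K$, and let $\theta_0\in\Theta_K(\cE)$ be generic. Let
$\mathcal C\subset\Theta_K$ be a compact set that contains $\theta_0$ and consists of models
with at most $|\cE|$ routes. If $\E\varepsilon_\ell^4\le\sigma^4$, the estimator
\eqref{eq:est} satisfies
\[
\E_\theta\operatorname{dist}(\widehat\theta,\theta)^2\le C\,(1+\sigma^2/N)^2/R
\]
for all $\theta$ in a fixed neighborhood of $\theta_0$ in $\mathcal C$.
\item Let $K\ge3$ and $L\ge\binom{K+3}{3}-1$, and let the counts be exact. For generic
$\theta_0\in\Theta_K^{\rm full}$ and every sufficiently small closed ball $U$ centered at
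$\theta_0$,
\[
\inf_{\widetilde\theta}\,\sup_{\theta\in U}\E_\theta|\widetilde\theta-\theta|^2\asymp
\begin{cases}
1/R&\text{for sequential data},\\
\min\{1,N/R\}&\text{for endpoint data}.
\end{cases}
\]
The infimum is over all estimators. The same orders hold for estimating $\nu$ alone.
\end{enumerate}
\end{theorem}

\begin{proof}Appendix~\ref{app:rate}.\end{proof}

\subsection{Comparison}

Table~\ref{tab} compares the designs. Endpoint data contain local information on every
parameter, but part of it first appears in the skewness of the counts, which is of order
$N^{-1/2}$. Larger cultures therefore make the switching rates harder to estimate.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
&Sequential&Endpoint\\ \hline
Dimensions undetermined by the mean&$K^2$&$K^2$\\
Dimensions undetermined by two moments, exact counts&$0$&$(K-1)(K-2)/2$\\
Dimensions undetermined if the error law is unknown&$0$&$K^2$\\
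Order of $R$ for small error $\delta$, exact counts, $K\ge3$&$\delta^{-2}$&$N\delta^{-2}$\\
\hline
\end{tabular}
\caption{Summary near a generic parameter of the full model, with one initial composition
and sufficiently many time points.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

We have shown that the rates obtained in \cite{GFL} from sorted cultures with observed
phenotypes are generically determined by two moments of the size of an unsorted culture,
provided that it is counted repeatedly. With three or more mutually switching phenotypes,
replacing repeated counts by endpoint counts multiplies the required number of replicates
by the order of the number of cells seeded.

The results have several limitations. First, genericity excludes cases of interest. A
population that starts at its equilibrium composition has a single exponential as its mean
and is not regular. The natural application is thus to cultures whose conditions change at
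time zero, for example when a drug is added. We have not described the exceptional set of
Theorem~\ref{thm:seq} explicitly. Second, uniqueness is among models no larger than the true
one. We do not exclude a model with more types or routes that has the same two moments.

Third, the constants in Theorem~\ref{thm:rate} depend on the parameter and may be large. A
bound that is uniform in $N$ does not mean that a few replicates suffice. Fourth, we assume
independent cells, exponential waiting times, and the same rates in every replicate.
Variation of the rates between wells would add serial correlation that our error model does
not cover. Finally, the upper bound for endpoint data in Theorem~\ref{thm:rate}(2) is local.
We have not shown that three endpoint moments give global uniqueness.

\appendix

\section{Moment formulas and changes of basis}\label{app:moments}

Let $F_n(t)$ be the column vector of $n$-th factorial moments of $X(t)$, indexed by the type
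of the founder. The backward equation \cite{AN} for $g_j=\E_j(1+z)^{X(t)}-1$ is
$\partial_tg=Ag+B(g,g)$. Hence $F_1=h$ and
\begin{equation}\label{eq:F}
F_2'=AF_2+2B(h,h),\qquad F_3'=AF_3+6B(h,F_2),\qquad F_2(0)=F_3(0)=0.
\end{equation}
To obtain \eqref{eq:G}, count pairs formed by a cell alive at time $s$ and a cell alive at
time $t$. Pairs in which the first cell is the time-$s$ ancestor of the second contribute
$m(t)$. Every other pair separates at a division at some time $u<s$, and there are two ways
to assign the daughters. This gives the integral $G$. It is also a contraction of the second
factorial moment matrix in \cite[Appendix C]{GFL}.

Let $A$ be regular. There is a unique bilinear map $H$ with
\begin{equation}\label{eq:H}
H(Af,g)+H(f,Ag)-AH(f,g)=2B(f,g).
\end{equation}
Indeed, write $B(v_i,v_j)=\sum_lB^l_{ij}v_l$, and likewise for $H$. Then \eqref{eq:H} reads
\[
H^l_{ij}=2B^l_{ij}/(\mu_i+\mu_j-\mu_l).
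\]
By uniqueness and Cramer's rule, $H$ is real, symmetric and rational in $(A,b)$. Define
\[
P(f,g)=\alpha H(f,g),\qquad Qg=H(\one,g),\qquad q=H(\one,\one).
\]
In the basis $(v_l)$ these have coordinates $P_{ij}=\sum_lw_lH^l_{ij}$,
$Q_{lj}=\sum_iH^l_{ij}$ and $q_l=\sum_{i,j}H^l_{ij}$. By \eqref{eq:H}, the $u$-derivative
of $e^{uA}H(h(s-u),h(t-u))$ is $-2e^{uA}B(h(s-u),h(t-u))$. Integrating gives
\begin{align}
G(s,s+r)&=P\big(h(s),h(s+r)\big)-\alpha e^{sA}Qh(r)\label{eq:GPQ}\\
&=\sum_je^{\mu_jr}\Big(\sum_iP_{ij}e^{(\mu_i+\mu_j)s}-\sum_lw_lQ_{lj}e^{\mu_ls}\Big),
\label{eq:Gexp}\\
G(t,t)&=\sum_{i,j}P_{ij}e^{(\mu_i+\mu_j)t}-\sum_lw_lq_le^{\mu_lt}.\label{eq:Gdiag}
\end{align}
Sequential covariances thus involve the matrix $Q$, while variances involve only $q=Q\one$.

By Gershgorin's theorem and \eqref{eq:grid}, $|\operatorname{Im}\mu_l|<1/\Delta$ on
$\Theta_K$. Consequently, distinct numbers among the $\mu_l$ and $\mu_i+\mu_j$ remain
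distinct under $z\mapsto e^{\Delta z}$. Throughout, primes refer to a second model.

\begin{lemma}\label{lem:mean}
Let $\theta\in\Theta_K$ be regular, and let $\theta'\in\Theta_{K'}$ with $K'\le K$. If their
mean functions agree at $t_1,\dots,t_{2K-1}$, then $K'=K$ and there is an invertible $S$ with
\begin{equation}\label{eq:S}
S\one=\one,\qquad SA=A'S,\qquad \alpha'S=\alpha .
\end{equation}
In particular $\theta'$ is regular, with $v_l'=Sv_l$ and the same $\mu_l$ and $w_l$.
\end{lemma}

\begin{proof}
Let $M_1$ have rows $\alpha e^{i\Delta A}$ and let $M_2$ have columns $h(i\Delta)$,
$0\le i<K$. Both are invertible, by regularity and the Vandermonde determinant. Since both
means equal $1$ at time zero, the hypothesis gives
\[
M_1M_2=M_1'M_2',\qquad M_1e^{\Delta A}M_2=M_1'e^{\Delta A'}M_2'.
\]
Comparing ranks gives $K'=K$. The matrix $S=M_2'M_2^{-1}=(M_1')^{-1}M_1$ satisfies
$S\one=\one$, $\alpha'S=\alpha$ and $Se^{\Delta A}=e^{\Delta A'}S$. The spectra of
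$\Delta A$ and $\Delta A'$ lie in $|\operatorname{Im}z|<\pi$, so taking principal logarithms
gives $SA=A'S$.
\end{proof}

For such an $S$, define the bilinear map
\begin{equation}\label{eq:D}
D(f,g)=H(f,g)-S^{-1}H'(Sf,Sg).
\end{equation}

\begin{lemma}\label{lem:rigid}
If \eqref{eq:S} holds, $D=0$ and all $b_j>0$, then $\theta'$ is a relabeling of $\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $B'(Sf,Sg)=SB(f,g)$. Taking for $f$ and $g$ the standard basis vectors with
indices $j$ and $k$, we get
\[
b_i'S_{ij}S_{ik}=\delta_{jk}\,b_jS_{ij}.
\]
Suppose that $S_{ij}\ne0$. The case $k=j$ gives $b_i'S_{ij}=b_j\neq0$, and the case $k\ne j$
then gives $S_{ik}=0$. Since $S\one=\one$, each row of $S$ has exactly one nonzero entry,
and that entry is $1$. As $S$ is invertible, it is a permutation matrix, and $b'=Sb$. The
parameters $\alpha'$, $\nu'$ and $d'=b'-A'\one$ now follow from \eqref{eq:S}.
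\end{proof}

We will need real coordinates that do not depend on an ordering of the eigenvalues. Let
$\chi(A)\in\mathbb R^K$ list the nonleading coefficients of the characteristic polynomial,
and let $O=(\one,A\one,\dots,A^{K-1}\one)$. For regular $A$, the matrix $O$ is the product of
$(v_1,\dots,v_K)$ and a Vandermonde matrix, so it is invertible. Moreover $O^{-1}AO$ is the
companion matrix of $\chi(A)$. Two regular matrices with the same $\chi$ are therefore
related by exactly one $S$ with $SA=A'S$ and $S\one=\one$, namely $S=O'O^{-1}$. Define the
rational maps
\begin{align*}
\varphi(A,b)&=\big(\chi(A),\;O^{-1}QO\big),\\
\psi(\theta)&=\big(\chi(A),\;\alpha O,\;(P(A^i\one,A^j\one))_{0\le i\le j<K},\;O^{-1}q\big).
\end{align*}
The map $\varphi$ is between spaces of dimension $K^2+K$, and it does not involve $\alpha$.
From $\psi$ we delete the two redundant entries $\alpha\one=1$ and $P(\one,\one)=\alpha q$.
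It then has $3K-2+K(K+1)/2$ entries, which is $(K-1)(K-2)/2$ fewer than the number of
parameters of the full model.

\section{Linearization at a model without switching}\label{app:lin}

Choose $\mu_1,\dots,\mu_K\in(1,2)$ linearly independent over $\mathbb Q$. Let $\theta^*$ have
$\nu=0$, $\alpha_j=1/K$, $b_j=2$ and $d_j=2-\mu_j$. This parameter is regular, and it lies in
the affine hull of every $\Theta_K(\cE)$. Regularity is the nonvanishing of one polynomial:
the product of the discriminant of $A$, $\prod_{i,j,l}(\mu_i+\mu_j-\mu_l)$, $\det O$ and
$\det(\alpha A^i)_{0\le i<K}$. Hence regularity is generic in every $\Theta_K(\cE)$.

Let $\Psi_3(\theta)$ list the first three cumulants of $X(t_1),\dots,X(t_L)$. The maps $\Psi$
and $\Psi_3$ extend analytically to the whole affine parameter space. In the next lemma,
differentials are taken with all routes allowed.

\begin{lemma}\label{lem:lin}
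At $\theta^*$ the following hold.
\begin{enumerate}[(1)]
\item $\dd\varphi$ is invertible.
\item The kernel of $\dd\psi$ has dimension $(K-1)(K-2)/2$, so $\dd\psi$ is surjective. The
differential of $(\psi,\nu)$ is injective.
\item $\dd\Psi$ is injective if $L\ge3K$, and $\dd\Psi_3$ is injective if
$L\ge\binom{K+3}3-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $\theta^*$, write $A=V\diag(\mu)V^{-1}$ with $V\one=\one$, and let $w=\alpha V$. At
$\theta^*$ we have $V=I$. Put $\rho=\dd V$, so that $\rho\one=0$. Then
$\dd a_{ll}=\dd\mu_l$ and $\dd\nu_{lj}=(\mu_j-\mu_l)\rho_{lj}$. It follows that
$(\mu,w,V,b)$ are local coordinates. The change from the basis $(v_l)$ to the columns of $O$
depends only on $\mu$. We may therefore compute kernels with $(\mu,Q_{lj})$ in place of
$\varphi$, and with $(\mu,w,P_{ij},q_l)$ in place of $\psi$.

Consider a direction with $\dd\mu=\dd w=0$. Differentiating
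$B^l_{ij}=\sum_k(V^{-1})_{lk}b_kV_{ki}V_{kj}$ gives, for $j\ne l$,
\[
\dd B^l_{ll}=\dd b_l+2\rho_{ll},\qquad
\dd B^l_{lj}=\dd B^l_{jl}=2\rho_{lj},\qquad
\dd B^l_{jj}=-2\rho_{lj}.
\]
All other entries vanish. Set
\[
z_l=w_l\,\dd H^l_{ll},\qquad y_{lj}=w_l\,\dd H^l_{lj}=\frac{4w_l\rho_{lj}}{\mu_j},\qquad
\eta_{lj}=\frac{\mu_j}{2\mu_j-\mu_l}\ne1 .
\]
Then $(y,z)$ are linear coordinates on the space of these directions, and
$w_l\,\dd H^l_{jj}=-\eta_{lj}y_{lj}$. With $j\neq l$ in every formula and sum,
\begin{align}
w_l\,\dd Q_{lj}&=(1-\eta_{lj})y_{lj},&
w_l\,\dd Q_{ll}&=z_l+\textstyle\sum_jy_{lj},\label{eq:dQ}\\
\dd P_{lj}&=y_{lj}+y_{jl},&
\dd P_{ll}&=z_l-\textstyle\sum_j\eta_{jl}y_{jl},\label{eq:dP}\\
&&w_l\,\dd q_l&=z_l+\textstyle\sum_j(2-\eta_{lj})y_{lj}.\label{eq:dq}
\end{align}

(1) Since $\varphi$ does not involve $\alpha$, we may take $\dd w=0$. By \eqref{eq:dQ},
$\dd Q=0$ forces $y=0$ and then $z=0$.

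(2) By \eqref{eq:dP}, $\dd P=0$ says that $y$ is antisymmetric and that
$z_l=-\sum_j\eta_{jl}y_{lj}$. By \eqref{eq:dq}, $\dd q=0$ then says that
$\sum_jg_{lj}y_{lj}=0$ for all $l$, where
\[
g_{lj}=2-\eta_{lj}-\eta_{jl}=-\frac{3(\mu_j-\mu_l)^2}{(2\mu_j-\mu_l)(2\mu_l-\mu_j)}
\]
is symmetric and nonzero. Thus $(g_{lj}y_{lj})$ is an arbitrary antisymmetric array with
zero row sums. Such arrays form a space of dimension $\binom K2-(K-1)=(K-1)(K-2)/2$. If also
$\dd\nu=0$, then $y=0$ and $z=0$.

(3) In both cases $L\ge2K$. The function
$\dd m(t)=\sum_l(\dd w_l+w_lt\,\dd\mu_l)e^{\mu_lt}$ has at most $2K-1$ real zeros unless all
its coefficients vanish. A direction in either kernel therefore has $\dd\mu=\dd w=0$.

For $\Psi$, differentiate \eqref{eq:Gexp} and use $r=t_1,\dots,t_K$ and
$s=t_1,\dots,t_{2K}$. Two Vandermonde inversions give $\dd Q=0$, so the direction is zero.

For $\Psi_3$, the first three cumulants and the first three factorial moments are
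polynomial functions of each other. By \eqref{eq:F}, the factorial moments are linear
combinations of the exponentials $e^{(n\cdot\mu)t}$ with $n\in\mathbb Z_+^K$ and
$1\le|n|\le3$. There are $\binom{K+3}3-1$ of these, with distinct exponents. Hence every
coefficient has derivative zero. In particular $\dd P=\dd q=0$, and $y$ is antisymmetric. By
\eqref{eq:F} and $F_2(t)=H(h(t),h(t))-e^{tA}q$, the coefficient of $e^{(2\mu_l+\mu_j)t}$ in
$\alpha F_3(t)$, for $j\ne l$, is
\[
\kappa_{lj}=6\sum_{n,k}w_n\,\frac{B^n_{jk}H^k_{ll}+2B^n_{lk}H^k_{lj}}{2\mu_l+\mu_j-\mu_n}.
\]
At $\theta^*$ the only nonzero entries are $B^k_{kk}=2$ and $H^k_{kk}=4/\mu_k$. Only $n=l$
and $n=j$ contribute to the derivative, which is
\[
\dd\kappa_{lj}=\frac{12(2\mu_l+\mu_j)}{\mu_l(\mu_l+\mu_j)}\,y_{lj}
+\frac{6(1-\eta_{jl})}{\mu_l}\,y_{jl}
=\frac{6(7\mu_l^2-\mu_j^2)}{\mu_l(\mu_l+\mu_j)(2\mu_l-\mu_j)}\,y_{lj}.
\]
The last fraction is positive. So $y=0$, and then $z=0$.
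\end{proof}

Each conclusion of Lemma~\ref{lem:lin} says that a rational or analytic Jacobian has a
nonzero maximal minor at $\theta^*$. Each therefore holds at generic points of every
$\Theta_K(\cE)$.

\section{Proof of Theorem \ref{thm:seq}}\label{app:seq}

The matrix $Q$ will leave finitely many candidates for the rates, and the list of candidates
will not depend on $\alpha$. The form $P$ will eliminate each false candidate unless $\alpha$
lies in a proper subspace.

We use three facts about semialgebraic sets \cite[Chapters 2 and 9]{BCR}.
\begin{enumerate}[(a)]
\item Projections of semialgebraic sets are semialgebraic.
\item A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.
\item For a continuous semialgebraic map on a set of dimension $n$, the values with an
infinite fiber form a semialgebraic set of dimension less than $n$. If all fibers are
discrete, the image has dimension $n$.
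\end{enumerate}

\emph{Step 1: what the data determine.} Let $\theta$ be regular, and let $\theta'$ be as in
the theorem. Lemma~\ref{lem:mean} gives $K'=K$ and a matrix $S=O'O^{-1}$ satisfying
\eqref{eq:S}. By \eqref{eq:data}, the function $G(s,s+r)+\omega m(s)m(s+r)$ is the same in
both models for $r=t_1,\dots,t_K$ and $s=t_1,\dots,t_{2K}$. It has the form \eqref{eq:Gexp},
with $P_{ij}+\omega w_iw_j$ in place of $P_{ij}$.

A Vandermonde inversion in $r$ recovers each bracket in \eqref{eq:Gexp}. For fixed $j$, the
$2K$ exponents in the bracket are distinct by regularity, so an inversion in $s$ recovers
their coefficients. Since $w_l\ne0$,
\[
Q'_{lj}=Q_{lj},\qquad P'_{ij}+\omega'w_iw_j=P_{ij}+\omega w_iw_j .
\]
Sum the second equation over $i$ and $j$. As $\sum_lw_l=1$ and
$\sum_{i,j}P_{ij}=\sum_{l,j}w_lQ_{lj}$ in both models, we get $\omega'=\omega$. Thus
$P'_{ij}=P_{ij}$ as well. In terms of \eqref{eq:D}, we have shown that
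\begin{equation}\label{eq:two}
\varphi(A',b')=\varphi(A,b),\qquad \alpha D=0 .
\end{equation}
Note that $D$ is a rational function of $(A,b,A',b')$ alone.

\emph{Step 2: finitely many candidates.} Let $\mathcal S_\cE$ be the set of real pairs
$(A,b)$ with $A$ regular and with off-diagonal entries supported on $\cE$. It has dimension
$n=2K+|\cE|$. So does the union $\mathcal S$ of the sets $\mathcal S_{\cE'}$ with
$|\cE'|\le|\cE|$. By (c), the set $\mathcal Y$ of values of $\varphi$ that have an infinite
fiber in $\mathcal S$ has dimension less than $n$.

By Lemma~\ref{lem:lin}(1), $\dd\varphi$ is invertible on $\mathcal S_\cE$ outside a null
set. On the set where it is invertible, $\varphi$ has discrete fibers. By (c), the preimage
of $\mathcal Y$ in that set has dimension less than $n$. Hence, for almost every
$(A,b)\in\mathcal S_\cE$, only finitely many $(A',b')\in\mathcal S$ satisfy the first
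equation of \eqref{eq:two}.

\emph{Step 3: eliminating false candidates.} Let $\mathcal N$ be the set of regular
$\theta\in\Theta_K(\cE)$ for which \eqref{eq:two} holds for some $(A',b')\in\mathcal S$ with
$D\ne0$. It is semialgebraic by (a). Fix $(A,b)$ as in Step 2. For each of the finitely many
candidates with $D\neq0$, the equation $\alpha D=0$ defines a proper linear subspace. Such a
subspace meets the hyperplane $\alpha\one=1$ in a null subset of that hyperplane. By Fubini's
theorem $\mathcal N$ is null, and by (b) it lies in the zero set of a nonzero polynomial.

A generic $\theta$ is therefore regular and outside $\mathcal N$. For such $\theta$, Step 1
forces $D=0$, and Lemma~\ref{lem:rigid} completes the proof.\qed

\begin{remark*}
In \cite{GFL} the starting numbers $N\alpha_j$ are deterministic. Theorem~\ref{thm:seq} also
holds when both models follow that convention. The covariance divided by $N$ is then the
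right side of \eqref{eq:GPQ} with $H(f,g)$ replaced by $H(f,g)-f\odot g$. This replaces $Q$
by $Q-I$, and Steps 1--3 apply to the modified map. For that map, the left side of
\eqref{eq:H} at $f=\one$ is $(b+d)\odot g$. So $D=0$ gives
$S\diag(b+d)=\diag(b'+d')S$. Generically the $b_j+d_j$ are distinct, and then $S\one=\one$
forces $S$ to be a permutation matrix. It matches $\alpha$, $A$ and $b+d$, and hence all
parameters.
\end{remark*}

\section{Proofs of Theorem \ref{thm:end} and Proposition \ref{prop:pass}}\label{app:end}

\begin{proof}[Proof of Theorem \ref{thm:end}]
(1) A generic $\theta$ is regular and has distinct sums $\mu_i+\mu_j$, $i\le j$, since these
are polynomial conditions that hold at $\theta^*$. If $\psi(\theta')=\psi(\theta)$, the two
models have the same $(\mu,w,P_{ij},q_l)$. By \eqref{eq:Gdiag}, they have the same mean and
variance at all times. Conversely, suppose that their means and variances agree.
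Lemma~\ref{lem:mean} shows that $\mu$ and $w$ agree. The exponentials in \eqref{eq:Gdiag} are
linearly independent, so $P_{ij}$ and $q_l$ agree too. The set in question is therefore a
level set of $\psi$. Both claims follow from the generic form of Lemma~\ref{lem:lin}(2) and
the implicit function theorem.

(2) The mean function is equivalent to the first $2K-1$ entries of $\psi$. They form a
submersion, so their level sets have dimension $K^2$. Let $T$ and $T'$ be independent total
counts at time $t_\ell$ under $\theta$ and $\theta'$. Take the error to be $T'-Nm(t_\ell)$
under $\theta$, and $T-Nm(t_\ell)$ under $\theta'$. These are centered sums of $N$
independent clone sizes, so their fourth moments are $O(N^2)$. In both models the recorded
count is distributed as $T+T'-Nm(t_\ell)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pass}]
Suppose that $\theta'$ gives the same data. Since $K(K+3)/2\ge2K-1$, Lemma~\ref{lem:mean}
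applies to the passage $n=0$. It gives \eqref{eq:S}, and hence
$\alpha'^{(n)}S=\alpha^{(n)}$ for all $n$. Apply \eqref{eq:Gdiag} with $\alpha^{(n)}$ in
place of $\alpha$. Its $K(K+3)/2$ exponents are distinct, so the data determine its
coefficients. Therefore $\alpha^{(n)}D=0$ for $n=0,\dots,K-1$. By regularity the
$\alpha^{(n)}$ form a basis. Thus $D=0$, and Lemma~\ref{lem:rigid} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\subsection{Upper bounds}

By Lemma~\ref{lem:lin}(3), at a generic $\theta_0$ there is an open ball $U_1$ around
$\theta_0$ on which $|\Psi(\theta')-\Psi(\theta)|\ge c|\theta'-\theta|$. Remove all
relabelings of $U_1$ from $\mathcal C$. By Theorem~\ref{thm:seq}, $\Psi$ stays at a positive
distance from $\Psi(\theta_0)$ on the compact set that remains. After decreasing $c$, we
have
\[
|\Psi(\theta')-\Psi(\theta)|\ge c\operatorname{dist}(\theta',\theta)
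\]
for all $\theta'\in\mathcal C$ and all $\theta\in\mathcal C$ close to $\theta_0$. By
\eqref{eq:est},
$\operatorname{dist}(\widehat\theta,\theta)\le(2/c)|\widehat\Psi-\Psi(\theta)|$. The centered
counts have fourth moments at most $C(N^2+\sigma^4)$. Hence
$\E|\widehat\Psi-\Psi(\theta)|^2\le C(1+\sigma^2/N)^2/R$. This proves part (1). Taking
$\mathcal C=U\subset U_1$ and $\sigma=0$ gives the sequential upper bound in part (2).

For endpoint data, the $k$-th cumulant of $T(t)$ is $N$ times that of $X(t)$. For $k\le3$,
its usual unbiased estimator is a $U$-statistic of degree $k$, with variance at most
$C\,\E|T(t)-\E T(t)|^{2k}/R\le CN^k/R$. Dividing by $N$, we estimate $\Psi_3(\theta)$ with
mean squared error at most $CN/R$. By Lemma~\ref{lem:lin}(3), $\Psi_3$ has a Lipschitz
inverse on a small ball $U$. The minimum distance estimator over $U$ thus has risk at most
$CN/R$. Its risk is also at most the squared diameter of $U$.

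\subsection{The information in a sum of clones}

\begin{lemma}\label{lem:info}
Let $p_\tau$, $0\le\tau\le\tau_0$, be distributions on $\mathbb Z_+^J$ that are continuously
differentiable in $\ell^1$, with $\dot p_\tau=s_\tau p_\tau$. Let $k\geq1$. Suppose that,
uniformly in $\tau$,
\begin{enumerate}[(i)]
\item each moment of $p_\tau$ and the fourth moment of the score $s_\tau$ are bounded;
\item for some fixed $a$, the probabilities $p_\tau(a)$ and $p_\tau(a+e_i)$, $1\le i\le J$,
are bounded away from zero, where the $e_i$ are the unit vectors;
\item $\sum_x\dot p_\tau(x)x^\gamma=0$ for all multi-indices with $|\gamma|<k$.
\end{enumerate}
Then the Fisher information about $\tau$ in the sum $T_N$ of $N$ independent draws is at
most $CN^{2-k}$, uniformly in $\tau$.
\end{lemma}

\begin{proof}
The information is at most $CN$, so we may assume that $N$ is large. Let $f$ be bounded,
write $\|f\|_2^2=\E f(T_N)^2$, and let $\nabla_if(x)=f(x+e_i)-f(x)$. We first show that, for
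every $r>0$,
\begin{equation}\label{eq:dual}
|\partial_\tau\E f(T_N)|\le CN^{1-k/2}\|f\|_2+C_rN^{-r}\|f\|_\infty .
\end{equation}

In one variable, Newton's formula with remainder is
\[
g(x)=\sum_{j<k}\binom xj\nabla^jg(0)+\sum_{y=0}^{x-k}\binom{x-1-y}{k-1}\nabla^kg(y).
\]
Apply it in each coordinate in turn, each time up to the order that remains. This writes a
function $g$ on $\mathbb Z_+^J$ as a polynomial of degree less than $k$ plus a combination of
terms $\nabla^\gamma g(y)$ with $|\gamma|=k$ and $0\le y\le x$. The coefficients of these
terms do not depend on $g$, and their absolute sum is at most $C(1+|x|)^k$. Take
$g(x)=\E f(T_{N-1}+x)$. By (iii), the polynomial contributes nothing to
\begin{equation}\label{eq:newton}
\partial_\tau\E f(T_N)=N\sum_x\dot p_\tau(x)g(x)
=N\sum_{|\gamma|=k}\sum_y c_\gamma(y)\,\E\nabla^\gamma f(T_{N-1}+y).
\end{equation}
By (i) and the Cauchy--Schwarz inequality, $\sum_y|c_\gamma(y)|(1+|y|)^r\le C_r$ for every
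$r$. The terms with $|y|>\sqrt N$ are therefore covered by the last term of \eqref{eq:dual}.

Now fix $\gamma$ and $|y|\le\sqrt N$. By (ii), for some fixed $\epsilon>0$, the law $p_\tau$
is a mixture that gives weight $\epsilon$ to the uniform law on each pair $\{a,a+e_i\}$.
Condition on the mixture components of the $N-1$ draws, and on the values drawn from the
remaining component. Then $T_{N-1}$ is a constant vector $x_0$ plus a vector $Z$ with
independent coordinates $Z_i\sim\mathrm{Bin}(n_i,1/2)$. Except with probability $Ce^{-cN}$,
we have $\epsilon N/2\le n_i\le N$ for all $i$. Assume that this holds.

Add $\gamma_i$ fair coins to coordinate $i$, and call the resulting vector $Z^+$. Give each
coin the sign $+1$ or $-1$ according to whether it shows $1$ or $0$. Let $\zeta_i$ be the
average, over all sets of $\gamma_i$ coins in coordinate $i$, of the product of their signs.
Put $\zeta=\prod_i\zeta_i$. Each added coin, weighted by twice its sign, produces one
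difference. By exchangeability,
\[
\E\nabla^\gamma f(x_0+Z+y)=2^k\,\E\big[f(x_0+Z^++y)\,\zeta\big].
\]
We have $|\zeta|\le1$ and $\E\zeta^4\le CN^{-2k}$. Indeed, a term in the expansion of
$\zeta_i^4$ has nonzero mean only if each coin occurs an even number of times, and then it
involves at most $2\gamma_i$ different coins.

Let $\Omega$ be the event that $|Z_i^+-n_i/2|\le n_i/4$ for all $i$. Its complement has
probability at most $Ce^{-cN}$. On $\Omega$, let $\Lambda$ be the ratio
$\mathbb P(Z^+=x)/\mathbb P(Z=x+y-a)$ evaluated at $x=Z^+$. For $|x-n/2|\le n/3$, the
logarithm of the ratio of the $\mathrm{Bin}(n,1/2)$ probabilities at $x$ and $x+1$ is
$O((1+|x-n/2|)/n)$. In the same range, adding at most $k$ coins changes the probabilities by
a bounded factor. Since $|y-a|\le C\sqrt N$, it follows that
\[
\Lambda\le C\exp\Big(C\sum_i|Z^+_i-n_i/2|/\sqrt{n_i}\Big).
\]
Hoeffding's inequality gives $\E[\Lambda^2;\Omega]\le C$. By Cauchy--Schwarz,
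\begin{align*}
\big|\E[f(x_0+Z^++y)\zeta;\Omega]\big|^2
&\le\E\big[f(x_0+Z^++y)^2/\Lambda;\Omega\big]\;\E[\zeta^2\Lambda;\Omega]\\
&\le CN^{-k}\,\E f(x_0+Z+a)^2 .
\end{align*}
Remove the conditioning, and use $\E f(T_{N-1}+a)^2\le\|f\|_2^2/p_\tau(a)$. We obtain
\[
|\E\nabla^\gamma f(T_{N-1}+y)|\le CN^{-k/2}\|f\|_2+Ce^{-cN}\|f\|_\infty .
\]
Together with \eqref{eq:newton}, this proves \eqref{eq:dual}.

The score $\bar s$ of $T_N$ is the conditional expectation of the sum of the $N$ individual
scores. So $\E\bar s^4\le CN^2$. At the given $\tau$, apply \eqref{eq:dual} with $r=2k$ to
the fixed function $f=\bar s\,1\{|\bar s|\le N^k\}$. The left side is
$\E[\bar sf]=\|f\|_2^2$. Thus $\|f\|_2^2\le CN^{1-k/2}\|f\|_2+CN^{-k}$, which gives
$\|f\|_2^2\le CN^{2-k}$. Finally, $\E[\bar s^2;|\bar s|>N^k]\le CN^{2-2k}$.
\end{proof}

\subsection{Lower bounds}

Let $K\ge3$. By Theorem~\ref{thm:end}(1), there is a smooth curve $\theta_\tau$,
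$0\le\tau\le\tau_0$, in $U\subset\Theta_K^{\rm full}$ that starts at $\theta_0$, keeps the
mean and variance of $X(t)$ fixed for all $t$, and satisfies $|\nu_\tau-\nu_0|\ge c\tau$.

We check the hypotheses of Lemma~\ref{lem:info} for $(X(t_1),\dots,X(t_L))$ and for each of
its coordinates. Let $W$ be one plus the number of events in the clone up to time $t_L$. At
any time, the total event rate is at most a constant times one plus the number of events so
far. Hence $W$ is stochastically dominated by the size of a Yule process at time $t_L$,
which is geometric. All rates and all $\alpha_j$ are bounded away from zero along the curve.
The log-likelihood of the complete history of the clone therefore has $\tau$-derivative at
most $CW$ in absolute value, and likelihood ratios are at most $e^{C|\tau-\tau'|W}$. This
justifies differentiation under the expectation. It also gives (i), because the score of the
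clone sizes is a conditional expectation of the complete score. Condition (ii) holds with
$a=(1,\dots,1)$: the founder may do nothing, or it may divide just before $t_i$ and lose one
daughter just after.

For sequential data, (iii) holds with $J=L$ and $k=2$, because the mean is fixed. The total
information is at most $I=CR$. For endpoint data, (iii) holds at each time with $J=1$ and
$k=3$, because the variance is fixed as well. The total information is at most $I=CR/N$.

For any statistic $f$ with values in $[0,1]$, Cauchy--Schwarz gives
$|\partial_\tau\E f|\le\sqrt I/2$. Take $\tau=\min\{\tau_0,I^{-1/2}\}$. The laws
$\mathbb P_0$ and $\mathbb P_\tau$ of the data are then within total variation distance
$1/2$. For every estimator $\widetilde\nu$, Le Cam's two-point argument gives
\[
\E_0|\widetilde\nu-\nu_0|^2+\E_\tau|\widetilde\nu-\nu_\tau|^2
\ge\tfrac12|\nu_\tau-\nu_0|^2\sum_x\min\{\mathbb P_0(x),\mathbb P_\tau(x)\}
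\ge\tfrac14c^2\tau^2 .
\]
This is at least a constant times $1/R$ for sequential data, and at least a constant times
$\min\{1,N/R\}$ for endpoint data. The lower bounds for $\nu$ imply those for $\theta$, and
the upper bounds for $\theta$ imply those for $\nu$.\qed

\end{document}
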